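\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calA{{\cal A}}
\def\calD{{\cal D}}
\def\calE{{\cal E}}
\def\calF{{\cal F}}
\def\calG{{\cal G}}
\def\calM{{\cal M}}
\def\calT{{\cal T}}
\def\calY{{\cal Y}}
\def\kotimes{\otimes\cdots\otimes}
\def\ktimes{\times\cdots\times}
\def\diag{\mathop{\rm diag}}
\def\tr{\mathop{\rm tr}}

\begin{document}

\title{Flat Tensor Norms and the Optimal Sample Size\\ for Exact Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many uniformly sampled entries are needed to reconstruct a well conditioned higher order tensor whose entries are bounded by a constant multiple of their root mean square. For a $k$th order tensor of dimension $d\ktimes d$, a convex program gives exact recovery from $O(rd\log d)$ entries if the CP rank is $r$, from $O((rd+r^k)\log d)$ entries if the Tucker ranks are $r$, and from $O(r^2d\log d)$ entries if the tensor train ranks are $r$. Each bound is the number of parameters times a single logarithm, and each is matched by a lower bound that applies to every method. The upper bounds come from one theorem on multilinear formats, which covers all tree tensor networks. Its proof rests on a two-step dual certificate and on a concentration inequality for the nonlinear part of a multilinear map.
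\end{abstract}

\newpage

\section{Introduction}
Let $T\in\R^{d_1\ktimes d_k}$, where $k\ge3$ and $d_j\ge2$, be observed on a uniformly sampled subset $\Omega$ of its $N=d_1\cdots d_k$ entries. If $T$ belongs to a low rank format with $p$ parameters, the coupon collector problem suggests that about $p\log p$ entries are needed to reconstruct it. The purpose of this paper is to show that this many entries are also enough, in all of the standard formats, and that the reconstruction can be done by minimizing a norm.

\subsection{Tensor completion}
Three formats are in common use. A tensor has CP rank at most $r$ if it is a sum of $r$ rank-one tensors. For $v\subset[k]=\{1,\ldots,k\}$, let $T_{(v)}$ be the matrix obtained by using the modes in $v$ as the row index and the other modes as the column index. The Tucker ranks of $T$ are the ranks of $T_{(v)}$ for $v=\{1\},\ldots,\{k\}$. Its tensor train (TT) ranks are those for $v=[1],\ldots,[k-1]$. When all dimensions are $d$ and all ranks are $r\le d$, the three formats have on the order of $rd$, $rd+r^k$ and $r^2d$ parameters. The last two are examples of tree tensor networks. See Hackbusch and K\"uhn (2009) and Oseledets (2011).

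A tensor concentrated on a few entries cannot be completed, whatever its rank. We regard tensors as functions on the index set, write $\pi X=N^{-1}\sum_\omega X(\omega)$, and put
$$
\langle X,Y\rangle=\pi(XY),\qquad \|X\|_2^2=\pi X^2,\qquad \|X\|_{\max}=\max_\omega|X(\omega)|.
$$
We call $X$ {\it $\alpha$-flat} if $\|X\|_{\max}\le\alpha\|X\|_2$. This is the spikiness condition of Negahban and Wainwright (2012). Flatness says little about a component of $T$ that has a very small weight, so we also use a condition number $\kappa$, defined in Section \ref{sec:alg}.

\subsection{Known sample size requirements}
Our starting point is the work of Yuan and Zhang (2017). They enlarged the tensor nuclear norm on coherent tensors while leaving it unchanged on incoherent ones. For Tucker ranks $r$ and bounded incoherence parameters, they proved exact recovery when
$$
|\Omega|\gtrsim (r^{(k-1)/2}d^{3/2}+r^{k-1}d)(\log d)^2 .
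$$
This exceeds $(rd+r^k)\log d$ in the dimension, in the rank and in the logarithm. The factor $r^{k-1}$ is unavoidable if one assumes only that the fibers span incoherent subspaces (Krishnamurthy and Singh, 2013), but the block diagonal tensors that show this are far from flat.

The guarantees for polynomial time methods in Jain and Oh (2014), Potechin and Steurer (2017), Xia and Yuan (2019) and Cai, Li and Xia (2022) require at least $d^{k/2}$ entries. Two earlier results are nearly linear in $d$. Ghadermarzy, Plan and Y{\i}lmaz (2019) obtained approximate recovery from $r^{O(k)}d$ entries by a convex program. Hamaguchi and Tanigawa (2024) showed that a generic tensor of fixed CP rank is determined by $(1+o(1))d\log d$ entries. The order $rd+r^k$ has been reached for Gaussian measurements by a nonconvex program (Mu et al., 2014), and up to logarithms by an analysis based on a restricted isometry property (Cai et al., 2019). A small sample of entries does not have that property (Trunschke, 2021). Even for matrices, the optimal order $rd\log d$ for nuclear norm minimization was established only recently (Hariri, 2026; Yan et al., 2026).

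\subsection{Flat norm minimization}
We follow Yuan and Zhang (2017) in building prior information into the norm, but we include the format as well as the incoherence. Let $\calM$ be a set of tensors that is closed under multiplication by real scalars, such as the tensors with given bounds on their TT ranks. Define
$$
\calA=\{X\in\calM:\ \|X\|_2=1,\ \|X\|_{\max}\le\alpha\}
$$
and the {\it flat norm}
$$
\|X\|_\star=\inf\Big\{\sum_i c_i:\ X=\sum_i c_iX_i,\ c_i\ge0,\ X_i\in\calA\Big\},
$$
where the sums are finite. In the formats above $\calA$ contains the rank-one sign tensors, so $\|\cdot\|_\star$ is finite and is a norm. It agrees with $\|\cdot\|_2$ on the flat members of $\calM$. We reconstruct $T$ by solving
\begin{equation}\label{eq:prog}
\min_X\|X\|_\star\qquad\hbox{subject to}\quad X(\omega)=T(\omega),\quad\omega\in\Omega .
\end{equation}
The norm depends on neither $\Omega$ nor the observations. It is an atomic norm in the sense of Chandrasekaran et al.\ (2012). For rank one and $\alpha=1$ it is the M-norm of Ghadermarzy, Plan and Y{\i}lmaz (2019). The use of whole model elements of unit length as atoms goes back to the support norm of Argyriou, Foygel and Srebro (2012) for sparse vectors.

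\subsection{Outline}
For fixed $k$ and bounded $\alpha$ and $\kappa$, our main result implies that (\ref{eq:prog}) returns $T$ with high probability as soon as
$$
|\Omega|\gtrsim
\begin{cases}
rd\log d&\hbox{for CP rank $r\le d$},\\
(rd+r^k)\log d&\hbox{for Tucker ranks $r$},\\
r^2d\log d&\hbox{for TT ranks $r$},\\
p\log d&\hbox{for any tree network with $p$ parameters}.
\end{cases}
$$
In the first three cases we show, for $r\le d$ powers of two, that no method succeeds with a sample of smaller order, up to the trivial bound $d^k$.

Two difficulties have to be overcome. First, the difference of two flat tensors need not be flat relative to its own size, and a certificate must control such differences at every scale. We write the nonlinear part of the difference as a quadratic form in two of the factors. Matrix concentration handles these two factors, and Gaussian smoothing handles the rest. Second, the golfing scheme loses a logarithm. We use only two batches of samples, and show that the resulting certificate obeys the same bounds as an ordinary empirical process.

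Section \ref{sec:alg} isolates the properties of a format that we need and verifies them. Section \ref{sec:large} constructs the certificate and proves the concentration inequality. Section \ref{sec:main} gives the upper and lower bounds on the sample size, and Section \ref{sec:dis} discusses their limits. Two lemmas are proved in the Appendix.

\section{Local Geometry of Multilinear Formats}\label{sec:alg}
By homogeneity we assume from now on that $\|T\|_2=1$ and $\|T\|_{\max}\le\alpha$, so that $\alpha\ge1$. We write $|\cdot|$ for the unnormalized Euclidean norm of a vector, matrix or array of parameters, and $\|\cdot\|$ for the operator norm of a matrix.

Let $F:\R^{p_1}\ktimes\R^{p_q}\to\R^{d_1\ktimes d_k}$ be linear in each of its $q$ blocks, with $F(\xi)=T$. Put $p=p_1+\cdots+p_q$, fix a number $m\ge p$, and let
$$
g\sim N(0,I_p/m).
$$
For $\theta\in\R^p$ and disjoint $A,B\subset[q]$, let $F_{A,B}$ be the value of $F$ when block $v$ is set to $\theta_v$ for $v\in A$, to $g_v$ for $v\in B$, and to $\xi_v$ otherwise. Then
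\begin{equation}\label{eq:expand}
F(\xi+\theta)=T+J\theta+Z(\theta),\qquad J\theta=\sum_{|A|=1}F_{A,\emptyset},\qquad Z(\theta)=\sum_{|A|\ge2}F_{A,\emptyset}.
\end{equation}

\begin{definition}
The set $\calM$ is $(m,K)$-regular at $T\in\calM$ if there are $F$ and $\xi$ as above, and a set $\Theta\supset\{\theta:|\theta|\le m^{-1/2}\}$, with the following properties.
\begin{enumerate}
\item[(R1)] $F(\xi+\theta)\in\calM$ for all sufficiently small $\theta$. Conversely, every $X\in\calM$ equals $F(\xi+\theta)$ for some $\theta\in\Theta$ with $|\theta|\le K\|X-T\|_2$.
\item[(R2)] $\E F_{\emptyset,B}(\omega)^2\le K^2$ for every index $\omega$ and every $B\ne\emptyset$.
\item[(R3)] $\E\|F_{A,B}\|_2^2\le K^2|\theta|^2$ for every $\theta\in\Theta$ and all disjoint $A,B$ with $A\ne\emptyset$.
\end{enumerate}
\end{definition}

Only (R2) concerns individual entries, and it involves $T$ alone. The squared coefficients of the multilinear form $\theta\mapsto F_{A,\emptyset}(\omega)$ sum to $m^{|A|}\E F_{\emptyset,A}(\omega)^2$. Hence (R2) gives
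\begin{equation}\label{eq:cs}
\|F_{A,\emptyset}\|_{\max}\le K(\sqrt m\,|\theta|)^{|A|},\qquad \theta\in\R^p,\ A\ne\emptyset .
\end{equation}
The tangent space $\calT=J(\R^p)$ contains $T=J(\xi_1,0,\ldots,0)$. It is automatically incoherent.

\begin{proposition}\label{pr:tan}
If $\calM$ is $(m,K)$-regular at $T$, then $\|V\|_{\max}\le qK^2\sqrt m\,\|V\|_2$ for all $V\in\calT$.
\end{proposition}

\begin{proof}
Let $V=J\theta'$. For small $t>0$, (R1) gives $F(\xi+t\theta')=F(\xi+\theta_t)$ with $|\theta_t|\le Kt\|V\|_2+O(t^2)$. By (\ref{eq:expand}), a limit point $\theta$ of $\theta_t/t$ satisfies $J\theta=V$ and $|\theta|\le K\|V\|_2$. Now apply (\ref{eq:cs}).
\end{proof}

We first verify regularity for tree networks. Let $\calD$ be a family of nonempty subsets of $[k]$ that contains the root $o=[k]$ and in which any two members are disjoint or nested. Then $|\calD|<2k$. The children of a node $v\in\calD$ are its maximal proper subsets in $\calD$, and $c_v$ denotes their number. Put
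$$
r_v={\rm rank}\,T_{(v)},\qquad N_v=\prod_{j\in v}d_j,\qquad e_v=N_v\prod_{c\ {\rm child\ of}\ v}\frac{r_c}{N_c},
$$
and
\begin{equation}\label{eq:tree}
\calM=\{X:\ {\rm rank}\,X_{(v)}\le r_v\hbox{ for all }v\in\calD\}.
\end{equation}
This format has $p=\sum_ve_vr_v$ parameters. Let $\Sigma_v$ be the diagonal matrix of nonzero singular values of $N^{-1/2}T_{(v)}$, so that $|\Sigma_v|=1$. We say that $T$ has condition number at most $\kappa$ if
\begin{equation}\label{eq:kappa}
\|\Sigma_v^{-1}\|^2\le\kappa^2r_v,\qquad v\in\calD .
\end{equation}
This holds in particular if $\|\Sigma_v\|\|\Sigma_v^{-1}\|\le\kappa$ for all $v$, and it forces $\kappa\ge1$.

\begin{theorem}\label{th:tree}
Under (\ref{eq:kappa}), the set (\ref{eq:tree}) is $(m,K)$-regular at $T$ with $q=|\calD|$, with $K$ depending only on $k$, and with
$$
m=\sum_{v\in\calD}(\alpha\kappa)^{2c_v+2}e_vr_v .
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:tree}]
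For a collection $M$ of matrices $M_v\in\R^{e_v\times r_v}$, define from the leaves upward
$$
O_v(M)=\Big(\bigotimes_{c\ {\rm child\ of}\ v}U_c(M)\Big)\otimes I,\qquad U_v(M)=O_v(M)M_v ,
$$
where $I$ acts on the modes of $v$ that lie in no child. Note that $\|U_v(M)\|\le\prod_{u\subseteq v}\|M_u\|$.

Let $U_v$ be the matrix of left singular vectors of $T_{(v)}$ associated with $\Sigma_v$, with $U_o=N^{-1/2}T$. For any tensor, the column space of the unfolding at $v$ lies in the tensor product of the column spaces at the children and the full spaces of the remaining modes of $v$. Therefore $r_v\le e_v$, and $U_v=U_v(M^\circ)$ for matrices $M_v^\circ$ with orthonormal columns. We take
$$
F(\zeta)=\sqrt N\,U_o\big((\zeta_v\Sigma_v^{-1})_{v\in\calD}\big),\qquad \xi_v=M_v^\circ\Sigma_v,
$$
and $\Theta=\{\theta:\|\theta_v\Sigma_v^{-1}\|\le2\hbox{ for all }v\ne o\}$. By (\ref{eq:kappa}), $\Theta$ contains the required ball.

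At each node $w$ there is a factorization $F_{(w)}=\sqrt N\,U_w(M)W_w(M)^\top$, in which $W_w(M)$ involves only the nodes not contained in $w$. In particular $F$ takes its values in $\calM$, and $W_w(M^\circ)^\top W_w(M^\circ)=\Sigma_w^2$. If $M_w=g_w\Sigma_w^{-1}$, integration over $g_w$ gives
\begin{equation}\label{eq:cut}
\E_{g_w}F(\omega)^2\le\frac{N\kappa^2r_w}{m}\,\big|[O_w(M)]_\omega\big|^2\,\big|[W_w(M)]_\omega\big|^2,
\end{equation}
where $[\cdot]_\omega$ is the row selected by $\omega$.

{\it Verification of (R1).} Let $X\in\calM$ and $\epsilon=\|X-T\|_2$. From the leaves upward, choose for each $v\ne o$ a subspace of dimension $r_v$ that contains the column space of $X_{(v)}$ and lies in the range of $O_v'=(\bigotimes_cU_c')\otimes I$. Choose an orthonormal basis $U_v'$ of it for which $P=U_v'^\top U_v$ is symmetric and positive semidefinite. Since $I-P\preceq I-P^2$,
$$
|(U_v'-U_v)\Sigma_v|^2=2\tr\Sigma_v(I-P)\Sigma_v\le2|(I-U_v'U_v'^\top)U_v\Sigma_v|^2\le2\epsilon^2 .
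$$
The last step uses $(I-U_v'U_v'^\top)X_{(v)}=0$. The resulting bound also holds at the root, with $U_o'=N^{-1/2}X$. Put $\theta_v=(O_v'^\top U_v'-M_v^\circ)\Sigma_v$. Then $\theta\in\Theta$, $F(\xi+\theta)=X$, and
$$
|\theta_v|=|O_v'\theta_v|\le|(U_v'-U_v)\Sigma_v|+|(O_v(M^\circ)-O_v')\xi_v| .
$$
The unfolding of $\xi_v$ along the index of a child $c$ has Gram matrix $\Sigma_c^2$. Replacing the children one at a time therefore bounds the last term by $\sum_c|(U_c-U_c')\Sigma_c|$. Thus $|\theta_v|\le\sqrt2(1+c_v)\epsilon$.

{\it Verification of (R2).} Flatness gives $|[U_c\Sigma_c]_\omega|^2\le\alpha^2/N_c$, so that
$$
|[O_w(M^\circ)]_\omega|^2\le(\alpha\kappa)^{2c_w}e_w/N_w .
$$
Let $a(B)=\max_\omega\E F_{\emptyset,B}(\omega)^2$, and take $w\in B$ with no descendant in $B$. The tensors $F_{\emptyset,B}$ and $F_{\emptyset,B\setminus\{w\}}$ share the factor $W_w(M)$. In the second of them the other factor is $U_w$, which has orthonormal columns. Summing its squared entries over the modes in $w$ shows that $N\E|[W_w(M)]_\omega|^2\le N_w\,a(B\setminus\{w\})$. By (\ref{eq:cut}) and the choice of $m$, $a(B)\le\alpha^{-2}a(B\setminus\{w\})$. As $a(\emptyset)\le\alpha^2$, we get $a(B)\le1$ for all $B\neq\emptyset$.

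{\it Verification of (R3).} Let $M$ be the collection that produces $F_{A,B}$, and choose $v\in A$ with no ancestor in $A$. If $v$ has an ancestor in $B$, let $w$ be the nearest one and let $c$ be the child of $w$ that contains $v$. Otherwise let $c=o$. Put
$$
\Gamma=\prod_{u\ne v,w}\max\{1,\|M_u\|\},
$$
and let $\Gamma_c$ be the part of this product with $u\subseteq c$. The factors with $u\in A$ are at most 2. Those with $u\in B$ are independent, and $\E\|g_u\Sigma_u^{-1}\|^2\le C\kappa^2r_ue_u/m\le C$. Hence $\E\Gamma^2$ is bounded by a constant depending on $k$.

Let $\widetilde M$ agree with $M$ at $v$ and with $M^\circ$ elsewhere. The factorizations at $c$ and at $v$ give
$$
|U_c(\widetilde M)\Sigma_c|=\|F_{\{v\},\emptyset}\|_2=|\theta_v| .
$$
The collections $M$ and $\widetilde M$ agree on the path from $v$ to $c$. So $U_c(M)$ is obtained from $U_c(\widetilde M)$ by applying the maps $U_u(M)U_u^\top$ to the modes in $u$, as $u$ runs over the children of nodes on the path that are not themselves on the path. It follows that $|U_c(M)\Sigma_c|\le\Gamma_c|\theta_v|$. This proves (R3) when $c=o$.

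In the other case, $|U_c(M)|^2\le\kappa^2r_c\Gamma_c^2|\theta_v|^2$, and $|U_u(M)|^2\le r_u\|U_u(M)\|^2$ for the other children $u$ of $w$. Resetting the nodes contained in $w$ to $M^\circ$ shows that $|W_w(M)|\le\prod_{u\not\subseteq w}\|M_u\|$. Averaging (\ref{eq:cut}) over $\omega$, we find
$$
\E_{g_w}\|F_{A,B}\|_2^2\le\frac{\kappa^2r_w}{m}|O_w(M)|^2|W_w(M)|^2\le\frac{\kappa^4e_wr_w}{m}\,\Gamma^2|\theta_v|^2\le\Gamma^2|\theta|^2,
$$
because $c_w\ge1$. Taking the remaining expectation finishes the proof.
\end{proof}

For the CP format we exclude degenerate decompositions from $\calM$. Given $\kappa>1$ and $r\le\min_jd_j$, let $\calM$ consist of the tensors
\begin{equation}\label{eq:cp}
\sqrt N\sum_{a=1}^r\lambda_a\,u_{1a}\kotimes u_{ka},\qquad\lambda_a\in\R,\quad|u_{ja}|=1,
\end{equation}
for which every matrix $U_j=(u_{j1},\ldots,u_{jr})$ has all its singular values in $(1/\kappa,\kappa)$. The factors need not be orthogonal.

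\begin{theorem}\label{th:cp}
Suppose that $T$ has a representation (\ref{eq:cp}) of this kind with $\max_a|\lambda_a|\le\kappa\min_a|\lambda_a|$. Then $\calM$ is $(m,K)$-regular at $T$ with $q=k$, with $K$ depending only on $k$ and $\kappa$, and with $m=\alpha^2r(d_1+\cdots+d_k)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:cp}]
Constants in this proof depend on $k$ and $\kappa$. The columnwise tensor product of matrices with $r$ columns consists of some of the columns of their Kronecker product. Its singular values therefore lie between the product of the smallest and the product of the largest singular values of these matrices. In particular $|\lambda_a|\asymp r^{-1/2}$. For $\zeta_j\in\R^{d_j\times r}$ let
$$
F(\zeta)=\sqrt N\,r^{(k-1)/2}\sum_a\zeta_{1a}\kotimes\zeta_{ka}.
$$
Take $\xi_1=U_1\diag(\lambda)$, $\xi_j=U_j/\sqrt r$ for $j\ge2$, and $\Theta=\{\theta:\|\theta_j\|\le2\kappa/\sqrt r\hbox{ for }j\ge2\}$. All singular values of each $\xi_j$ are of order $r^{-1/2}$. Unfolding along any mode $v$ gives
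\begin{equation}\label{eq:kr}
|\zeta_v|\prod_{j\ne v}\sqrt r\,\sigma_{\min}(\zeta_j)\le\|F(\zeta)\|_2\le|\zeta_v|\prod_{j\ne v}\sqrt r\,\|\zeta_j\| .
\end{equation}
Taking $v=\min A$ and using $r\E\|g_j\|^2\le Crd_j/m\le C$ proves (R3).

For (R2), put $w_a=\prod_{j\notin B}\xi_{ja}(\omega_j)$. Then $\E F_{\emptyset,B}(\omega)^2=Nr^{k-1}m^{-|B|}|w|^2$. Summing $T^2$ over the modes in $B$ gives $Nr^{k-1}r^{-|B|}|w|^2\le C\alpha^2\prod_{j\in B}d_j$. Hence
$$
\E F_{\emptyset,B}(\omega)^2\le C\alpha^2\prod_{j\in B}(rd_j/m)\le C.
$$

The first part of (R1) holds because the conditions on the $U_j$ are open. For the second part, let $X\in\calM$ have weights $\lambda_b'$ and factors $u_{jb}'$, and put $\epsilon=\|X-T\|_2$. Apply the pseudoinverse of $U_1$ to the first mode of $N^{-1/2}(X-T)$. The slices of the result have the form
$$
\Delta_a=\sum_bc_{ab}\,u_{2b}'\kotimes u_{kb}'-\lambda_a\,u_{2a}\kotimes u_{ka},\qquad\sum_a|\Delta_a|^2\le\kappa^2\epsilon^2 .
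$$
Unfold $\Delta_a$ along mode 2. Multiplying on the two sides by the pseudoinverses of $U_2'$ and of the columnwise product of $U_3',\ldots,U_k'$, we see that $\diag(c_{a1},\ldots,c_{ar})$ is within $C|\Delta_a|$ of a matrix of rank at most one. By the Eckart--Young theorem there is an index $b(a)$ with $\sum_{b\ne b(a)}c_{ab}^2\le C|\Delta_a|^2$. Thus the unit tensor $u_{2a}\kotimes u_{ka}$ is within $C\sqrt r|\Delta_a|$ of a multiple of $u'_{2b(a)}\kotimes u'_{kb(a)}$. The inner product of these two tensors is the product of the inner products of their factors, so
\begin{equation}\label{eq:match}
\min_{\pm}|u_{ja}\pm u'_{jb(a)}|\le C\sqrt r\,|\Delta_a|,\qquad j\ge2 .
\end{equation}
Distinct columns of $U_2$ satisfy $|u_{2a}\pm u_{2a'}|>1/\kappa$. Hence $b(\cdot)$ is injective on those $a$ for which the right side of (\ref{eq:match}) is at most $1/(2\kappa)$. Redefine it on the other indices so that it becomes a permutation. For these indices (\ref{eq:match}) remains true with a larger $C$, since its left side is at most 2.

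After relabeling the terms of $X$ and moving signs into $\lambda'$, the matrices $\theta_j=(U_j'-U_j)/\sqrt r$ satisfy $|\theta_j|\le C\epsilon$ for $j\ge2$. With $\theta_1=U_1'\diag(\lambda')-\xi_1$ we have $\theta\in\Theta$ and $X=F(\xi+\theta)$. Finally, by (\ref{eq:kr}),
$$
c|\theta_1|\le\|F(\theta_1,\xi_2+\theta_2,\ldots,\xi_k+\theta_k)\|_2\le\epsilon+C\sum_{j\ge2}|\theta_j|\le C\epsilon .\qedhere
$$
\end{proof}

\section{Concentration of the Dual Certificate}\label{sec:large}
In this section $\calM$ is $(m,K)$-regular at $T$ and $\beta>0$ is fixed. Constants depend only on $q$, $K$ and $\beta$.

Let $\omega_1,\ldots,\omega_n$ and $\omega_1',\ldots,\omega_n'$ be independent uniform indices, and let $\pi_n$ and $\pi_n'$ denote averages over the two samples. If $\pi_n'V^2>0$ for all nonzero $V\in\calT$, there is a unique $R\in\calT$ such that
\begin{equation}\label{eq:R}
\pi_n'(RV)=(\pi-\pi_n)(TV),\qquad V\in\calT .
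\end{equation}
Otherwise put $R=0$. Products of tensors are entrywise. Our certificate is the tensor $G$ defined by
$$
\langle G,X\rangle=\pi_n(TX)+\pi_n'(RX)\qquad\hbox{for all }X .
$$
It vanishes outside the two samples. It consists of one golfing step (Gross, 2011) followed by a least squares correction (Cand\`es and Recht, 2009). Ding and Chen (2020) combined these two devices for matrices, with a logarithmic number of golfing steps.

\begin{theorem}\label{th:con}
There are constants $C_0$ and $C$ such that, if $C_0\alpha^2m\log N\le n\le N$, then with probability at least $1-N^{-\beta}$,
$$
|\langle G-T,X\rangle|\le C\alpha\Big(\frac{m\log N}{n}\Big)^{1/2}\|X-T\|_2^2
$$
for all $X\in\calM$ with $\|X\|_{\max}\le\alpha$.
\end{theorem}

The bound is quadratic in $\|X-T\|_2$ at all distances, which is what exact recovery requires. For the proof, write
$$
\ell=\log N,\qquad L=\Big(\frac n{m\ell}\Big)^{1/2},\qquad\Lambda f=\frac{\langle G-T,f\rangle}{\alpha},\qquad\nu=\pi+\pi_n+\pi_n' .
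$$
By the choice of $C_0$, $L/\alpha$ exceeds any constant we need. Also $p\le m\le N$. The Gaussian complexity of a class $\calF$ of tensors is
$$
\calG(\calF)=\E\sup_{f\in\calF}\Big|\frac1n\sum_{i=1}^n\gamma_if(\omega_i)\Big|,
$$
where the $\gamma_i$ are independent standard normal variables. The first lemma says that $\Lambda$ vanishes on the tangent space and otherwise behaves like $\pi_n-\pi$.

\begin{lemma}\label{lm:cert}
There is an event $\calE_0$ of probability at least $1-N^{-\beta-1}$ on which
\begin{equation}\label{eq:E0}
\Lambda V=0,\qquad\nu V^2\le5\|V\|_2^2,\qquad|\Lambda f|\le\nu|f|
\end{equation}
for all $V\in\calT$ and all tensors $f$, where $|f|$ is taken entrywise. Moreover, let $\calF$ be a fixed class whose members satisfy $\|f\|_2\le\sigma$ and $\|f\|_{\max}\le b$, and let $u\ge1$. With probability at least $1-e^{-u}$, either $\calE_0$ fails or
\begin{equation}\label{eq:emp}
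\sup_{f\in\calF}\Big\{|\Lambda f|+\frac{\nu f^2}{b}\Big\}\le C\Big(\calG(\calF)+\frac{\sigma^2}{b}+\frac{bu}{n}\Big).
\end{equation}
\end{lemma}

The second lemma concerns truncated quadratic forms. Let $\phi(y)=\max\{-L,\min\{y,L\}\}$.

\begin{lemma}\label{lm:quad}
For each index $\omega$ let $H_\omega$ be a symmetric $p\times p$ matrix with $\|H_\omega\|\le mL$. Let $\calF$ consist of the tensors $\omega\mapsto\phi(\theta^\top H_\omega\theta)$ with $|\theta|\le\sigma$ and $\pi|H\theta|^2\le m\sigma^2$. Then $\calG(\calF)\le C\sigma^2/L$.
\end{lemma}

Both lemmas are proved in the Appendix. We combine them by Gaussian smoothing and a change of measure. This is the PAC-Bayesian method, used with truncation by Catoni and Giulini (2017) and applied to norms of random tensors by Aden-Ali (2025). Setting aside two factors for separate treatment is suggested by the two unconstrained directions in the norm of Yuan and Zhang (2017).

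\begin{proof}[Proof of Theorem \ref{th:con}]
{\it Step 1: the remainder as a quadratic form.} Let $x,y,z\in\R^p$. For a set $S\subset[q]$ with $|S|\ge2$, evaluate $F$ with $y$ in the first block of $S$, $z$ in the second block of $S$, $x$ in the other blocks of $S$, and $\xi$ outside $S$. Let $Q_x(y,z)$ be the sum of these tensors over $S$, and define symmetric matrices $H_\omega(x)$ by
$$
y^\top H_\omega(x)z=\tfrac12\{Q_x(y,z)+Q_x(z,y)\}(\omega).
$$
Then $Z(\theta)(\omega)=\theta^\top H_\omega(\theta)\theta$, and $H_\omega(x)$ is affine in each block of $x$. With $s=\ell^{-1/2}\le1$, it follows that
\begin{equation}\label{eq:mean}
Z(\theta)(\omega)=\E_gY(\omega),\qquad Y(\omega)=\theta^\top H_\omega(\theta+sg)\theta .
\end{equation}
Let $D_x(\omega)$ be the indicator that $|H_\omega(x)|>mL$, and put
$$
\sigma_x^2(\theta)=|\theta|^2+\pi(\theta^\top H(x)\theta)^2+m^{-1}\pi|H(x)\theta|^2,\qquad\eta^2=|\theta|^2+m^{-1}.
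$$
We claim that for $\theta\in\Theta$ and $x=\theta+sg$,
\begin{equation}\label{eq:mom}
\E_g\big\{\sigma_x^2(\theta)+L^2\pi D_x\big\}\le C\eta^2 .
\end{equation}
If $g'$ and $g''$ are independent copies of $g$, then $|H\theta|^2=m\E(g'^\top H\theta)^2$ and $|H|^2=m^2\E(g'^\top Hg'')^2$ for any fixed matrix $H$. Each of
$$
\theta^\top H(x)\theta,\qquad g'^\top H(x)\theta,\qquad g'^\top\{H(x)-H(sg)\}g''
$$
expands into a bounded number of terms with coefficients at most one. Every block is used once in each term, and at least one block carries $\theta$. So each term has the distribution of some $F_{A,B}$ with $A\ne\emptyset$. By (R3),
$$
\E_g\sigma_x^2(\theta)\le C|\theta|^2,\qquad\E_g\pi|H(x)-H(sg)|^2\le Cm^2|\theta|^2 .
$$
In the same way, (R2) gives $\E|H_\omega(g)|^2\le Cm^2$ for every $\omega$.

Nelson's hypercontractive inequality states that the operator $h\mapsto\E_{g'}h(s\,\cdot+\sqrt{1-s^2}\,g')$ has norm one from Gaussian $L_2$ to $L_{1+s^{-2}}$ (Janson, 1997, Chapter 5). This operator maps $H_\omega(\cdot)$ to $H_\omega(s\,\cdot)$. Applying the inequality to $h=|H_\omega|$ and using Jensen's inequality, we get $\E|H_\omega(sg)|^{\ell+1}\le(Cm)^{\ell+1}$. For large $L$,
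$$
\P\{|H_\omega(sg)|>mL/2\}\le(2C/L)^{\ell+1}\le\frac{C'}{L^2N}\le\frac{C'}{L^2m}.
$$
Together with Markov's inequality for $|H_\omega(x)-H_\omega(sg)|^2$, this proves (\ref{eq:mom}).

{\it Step 2: a bound for fixed $x$.} Put
$$
f_{x,\theta}(\omega)=\phi\big(\{1-D_x(\omega)\}\,\theta^\top H_\omega(x)\theta\big).
$$
For an integer $j\ge1$, consider the class of $f_{x,\theta}$ with $\theta\in\R^p$ and $\sigma_x^2(\theta)\le j/m$. By Lemma \ref{lm:quad} its Gaussian complexity is at most $Cj/(mL)$. Apply (\ref{eq:emp}) to this class with $b=L$, $\sigma^2=j/m$ and $u+j$ in place of $u$, noting that $Lj/n\le j/(mL)$. Apply (\ref{eq:emp}) also to the single tensor $D_x$ with $b=1$, which gives $\nu D_x\le C(\pi D_x+u/n)$. By a union bound, with probability at least $1-2e^{-u}$, either $\calE_0$ fails or, for all $\theta\in\R^p$,
\begin{equation}\label{eq:fixed}
|\Lambda f_{x,\theta}|+\frac{\nu f_{x,\theta}^2}{L}+L\,\nu D_x\le C\Big(\frac{\sigma_x^2(\theta)+m^{-1}}{L}+L\,\pi D_x+\frac{Lu}{n}\Big).
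\end{equation}
On $\calE_0$, let $\Xi_x$ be the smallest $u\ge1$ for which (\ref{eq:fixed}) holds for all $\theta$. Off $\calE_0$, put $\Xi_x=0$. This is measurable in $x$, because by continuity rational $\theta$ suffice. The tail bound just proved gives $\E e^{\Xi_x/2}\le3$ for every $x$.

{\it Step 3: change of measure.} By Fubini's theorem and Markov's inequality, $\E_g\exp(\Xi_{sg}/2)\le3N^{\beta+1}$ with probability at least $1-N^{-\beta-1}$. From now on we work on the intersection of this event with $\calE_0$, which has probability at least $1-N^{-\beta}$.

For probability measures $\rho$ and $\rho_0$ one has $\int h\,d\rho\le{\rm KL}(\rho\|\rho_0)+\log\int e^h\,d\rho_0$. The relative entropy of the law of $\theta+sg$ with respect to that of $sg$ is $m\ell|\theta|^2/2$. Hence, simultaneously for all $\theta$,
$$
\E_g\Xi_{\theta+sg}\le m\ell|\theta|^2+2\log(3N^{\beta+1})\le Cm\ell\eta^2=Cn\eta^2/L^2 .
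$$
Let $\theta\in\Theta$. In (\ref{eq:fixed}) take $x=\theta+sg$ and $u=\Xi_x$, and average over $g$. By (\ref{eq:mom}) the right side becomes at most $C\eta^2/L$. Entrywise, $|\phi(Y)-f_{x,\theta}|\le LD_x$ and $\phi(Y)^2\le f_{x,\theta}^2+L^2D_x$. Using the last inequality in (\ref{eq:E0}), we conclude that
\begin{equation}\label{eq:clip}
|\Lambda\,\E_g\phi(Y)|+\frac{\nu\,\E_g\phi(Y)^2}{L}\le\frac{C\eta^2}{L}.
\end{equation}

{\it Step 4: removing the truncation.} Write $Z=Z(\theta)$, and suppose that $V\in\calT$ satisfies $\|V+Z\|_{\max}\le L$. We show that at every index
\begin{equation}\label{eq:bias}
|Z-\E_g\phi(Y)|\le\frac{C\,\E_g\phi(Y)^2+3V^2}{L}.
\end{equation}
If $|Z|>2L$, then $|V|\ge|Z|/2>L$, and the left side is at most $|Z|+L\le3|V|\le3V^2/L$. If $|Z|\le2L$, then by (\ref{eq:mean}) the left side is at most $\min\{\E_gY^2/L,\,3L\}$. Since $Y$ is a Gaussian polynomial of degree at most $q$, hypercontractivity gives $\E_gY^4\le9^q(\E_gY^2)^2$. By the Paley--Zygmund inequality, $Y^2\ge\E_gY^2/2$ with probability at least $9^{-q}/4$. Hence $\min\{\E_gY^2,L^2\}\le C\E_g\phi(Y)^2$, which proves (\ref{eq:bias}). Combining (\ref{eq:E0}), (\ref{eq:clip}) and (\ref{eq:bias}), we obtain
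\begin{equation}\label{eq:Z}
|\Lambda Z(\theta)|\le C\big(|\theta|^2+m^{-1}+\|V\|_2^2\big)/L .
\end{equation}

{\it Step 5: conclusion.} Let $X\in\calM$ with $\|X\|_{\max}\le\alpha$, and write $X=F(\xi+\theta)$ as in (R1). Since $\Lambda$ vanishes on $\calT$, we have $\Lambda X=\Lambda Z(\theta)$. It remains to show that $|\Lambda Z(\theta)|\le C|\theta|^2/L$.

If $|\theta|\ge m^{-1/2}$, use (\ref{eq:Z}) with $V=J\theta$. This is allowed because $\|V+Z\|_{\max}=\|X-T\|_{\max}\le2\alpha\le L$, and (R3) gives $\|V\|_2\le qK|\theta|$.

On the whole ball $|\theta|\le m^{-1/2}$, (\ref{eq:cs}) gives $\|Z(\theta)\|_{\max}\le2^qK\le L$. So (\ref{eq:Z}) applies there with $V=0$. For any $\theta_0$ with $|\theta_0|=m^{-1/2}$, the function $t\mapsto\Lambda Z(t\theta_0)$ is thus bounded by $C/(mL)$ on $[-1,1]$. It is a polynomial of degree at most $q$, so its coefficients are at most $C'/(mL)$, and it has no constant or linear term. Therefore $|\Lambda Z(t\theta_0)|\le Ct^2/(mL)=C|t\theta_0|^2/L$ for $|t|\le1$.
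\end{proof}

\section{Tensor Completion}\label{sec:main}
We can now state the main result.

\begin{theorem}\label{th:main}
Let $\|T\|_2=1$ and $\|T\|_{\max}\le\alpha$, and suppose that $\calM$ is $(m,K)$-regular at $T$. Let $\Omega$ be uniformly distributed among the sets of indices of a given size. For every $\beta>0$ there is a constant $C$, depending only on $q$, $K$ and $\beta$, such that if
$$
|\Omega|\ge C\alpha^2m\log N,
$$
then $T$ is the unique solution of (\ref{eq:prog}) with probability at least $1-N^{-\beta}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $n=\lfloor|\Omega|/2\rfloor$. We may generate $\Omega$ by drawing $2n$ independent uniform indices and then adding uniformly chosen new indices until the required size is reached. The tensor $G$ is then supported on $\Omega$. For large $C$, Theorem \ref{th:con} shows that with the stated probability $\langle G,T\rangle=1$ and
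$$
\langle G,X\rangle\le\langle T,X\rangle+\tfrac14\|X-T\|_2^2=1-\tfrac14\|X-T\|_2^2,\qquad X\in\calA .
$$
Let $X$ be feasible for (\ref{eq:prog}), so that $\langle G,X\rangle=1$. If $X=\sum_ic_iX_i$ with $c_i\ge0$, $X_i\in\calA$ and $c=\sum_ic_i$, then
$$
1\le c-\frac14\sum_ic_i\|X_i-T\|_2^2\le c-\frac1{4c}\|X-cT\|_2^2 .
$$
Hence $\|X\|_\star\ge1\ge\|T\|_\star$. If $\|X\|_\star=1$, we can let $c$ tend to one and conclude that $X=T$.
\end{proof}

Theorems \ref{th:tree} and \ref{th:cp} turn this into explicit requirements.

\begin{corollary}\label{co:main}
Let $T$ be $\alpha$-flat. In each of the following cases, $T$ is the unique solution of (\ref{eq:prog}) with probability at least $1-N^{-\beta}$.
\begin{enumerate}
\item[(i)] $T$ and $\calM$ are as in Theorem \ref{th:cp}, and
$$|\Omega|\ge C_{k,\kappa,\beta}\,\alpha^4\,r(d_1+\cdots+d_k)\log N.$$
\item[(ii)] $\calM$ is the tree format (\ref{eq:tree}), $T$ satisfies (\ref{eq:kappa}), and
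$$|\Omega|\ge C_{k,\beta}\,\alpha^2\sum_{v\in\calD}(\alpha\kappa)^{2c_v+2}e_vr_v\,\log N .$$
\end{enumerate}
The sum in (ii) equals $(\alpha\kappa)^2\sum_jr_jd_j+(\alpha\kappa)^{2k+2}\prod_jr_j$ for Tucker ranks $r_1,\ldots,r_k$. It is at most $(\alpha\kappa)^4\sum_jr_{j-1}d_jr_j$ for TT ranks $r_1,\ldots,r_{k-1}$, where $r_0=r_k=1$.
\end{corollary}

These requirements have the right order, including the logarithm. The proof adapts the coupon collector argument of Cand\`es and Tao (2010) to flat tensors.

\begin{theorem}\label{th:low}
Let $d_1=\cdots=d_k=d$, and let $2\le r\le d$ be powers of two. Put $s=rd$ for the CP format, $s=\max\{rd,r^k\}$ for the Tucker format, and $s=r^2d$ for the TT format. Suppose that
$$
|\Omega|\le\min\{(s\log s)/8,\ d^k/2\}.
$$
Then for every reconstruction procedure there is a tensor in the format, with all ranks equal to $r$ and satisfying the flatness and conditioning assumptions of Corollary \ref{co:main} with $\alpha=\kappa=2$, that is recovered with probability at most $s^{-1/2}$.
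\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:low}]
Give each $i\in[d]$ a label $c(i)\in\{0,1\}^{\log_2r}$, using all labels equally often, and let $\chi(i,i')=(-1)^{c(i)^\top c(i')}$. We exhibit a sign tensor $T_0$ and a partition of the indices into $s$ cells of equal size, such that multiplying each cell by its own constant near one does not leave the format.

For the CP and Tucker formats take $T_0(\omega)=\prod_{j\ge2}\chi(\omega_1,\omega_j)$. Splitting according to $c(\omega_1)$ writes $T_0$ as a sum of $r$ rank-one tensors with equal weights and orthogonal factors. The $rd$ cells on which $(c(\omega_1),\omega_2)$ is constant can be rescaled by changing the entries of the second factors. The $r^k$ cells on which $(c(\omega_1),\ldots,c(\omega_k))$ is constant can be rescaled without raising the Tucker ranks.

For the TT format take $T_0(\omega)=\prod_{j<k}\chi(\omega_j,\omega_{j+1})$. Up to signs and equal repetitions of rows and of columns, each TT unfolding is an $r\times r$ Hadamard matrix. Use the $r^2d$ cells on which $(c(\omega_1),\omega_2,c(\omega_3))$ is constant. After rescaling, the rows of the first unfolding depend only on $c(\omega_1)$, and the columns of the second depend up to sign only on $c(\omega_3)$. The later unfoldings only have their rows rescaled. So the TT ranks remain at most $r$.

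Now multiply the cells by independent uniform variables on $[1-\epsilon,1+\epsilon]$. For small $\epsilon$, every outcome has ranks $r$ and satisfies the assumptions with $\alpha=\kappa=2$. If $\Omega$ misses a cell, the conditional probability of exact recovery is zero. A given cell is missed with probability
$$
\prod_{t=0}^{|\Omega|-1}\Big(1-\frac{N/s}{N-t}\Big)\ge(1-2/s)^{|\Omega|}\ge e^{-4|\Omega|/s}\ge s^{-1/2}.
$$
The same product formula shows that these events are pairwise negatively correlated. The number of missed cells therefore has mean at least $s^{1/2}$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $s^{-1/2}$. This bounds the average probability of success, and hence the probability of success for some outcome.
\end{proof}

Some dependence on the condition number is also necessary. In the first example, relabel the first mode so that its rarest label occurs $d/(\kappa^2r)$ times. The tensor still has entries $\pm1$, and its Tucker condition number is $\kappa$. It has $d$ cells that each contain a fraction $1/(\kappa^2rd)$ of the entries, and the same argument shows that every method needs on the order of $\kappa^2rd\log d$ entries. This matches the first term of the Tucker bound in Corollary \ref{co:main}.

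\section{Concluding Remarks}\label{sec:dis}
For flat and well conditioned tensors in the CP, Tucker and TT formats, the sample size needed for exact completion is the number of parameters times $\log d$, and a convex program attains it. The probabilistic argument uses only (R1)--(R3), so it applies to any other multilinear format in which these conditions can be checked.

The results have three limitations. The norm is built from the exact ranks and a bound on the flatness. The sample size depends on a condition number, which the bound of Yuan and Zhang (2017) does not involve. Apart from the term discussed above, we do not claim that the powers of $\alpha$ and $\kappa$ are the best possible. Finally, as with the incoherent nuclear norm, we have no polynomial time algorithm for (\ref{eq:prog}). The connection with random constraint satisfaction found by Barak and Moitra (2016) suggests that efficient relaxations need larger samples in the worst case.

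\appendix

\section{Proof of Lemma \ref{lm:cert}}
We use four standard facts, in which $u\ge1$ and $C$ is absolute. For a bounded set $\calY\subset\R^n$, let $w(\calY)=\E\sup_{y\in\calY}|\gamma^\top y|$.
\begin{enumerate}
\item[(a)] If $\|f\|_2\le\sigma$ and $\|f\|_{\max}\le b$ on $\calF$, then with probability at least $1-e^{-u}$,
$$\sup_{f\in\calF}|(\pi_n-\pi)f|\le C\{\calG(\calF)+\sigma\sqrt{u/n}+bu/n\}.$$
This is Talagrand's inequality combined with symmetrization (Boucheron, Lugosi and Massart, 2013, Chapters 11 and 12).
\item[(b)] Applying to each coordinate a 1-Lipschitz function that vanishes at zero multiplies $w(\calY)$ by at most 2. Also $w(M\calY)\le\|M\|w(\calY)$ for every matrix $M$ (Ledoux and Talagrand, 1991, Chapter 3).
\item[(c)] For a vector $\varepsilon$ of independent random signs, with probability at least $1-e^{-u}$,
$$\sup_{y\in\calY}|\varepsilon^\top y|\le C\Big\{w(\calY)+\sqrt u\sup_{y\in\calY}|y|\Big\}$$
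(Ledoux and Talagrand, 1991, Chapter 4).
\item[(d)] Let $S\ge0$ be a function of independent variables. Suppose that there are $S_i$, not depending on the $i$th variable, with $0\le S-S_i\le1$ and $\sum_i(S-S_i)\le S$. Then $S\le2\E S+2u$ with probability at least $1-e^{-u}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12).
\end{enumerate}

Let $\calE$ be the event that $\frac12\|V\|_2^2\le\pi_nV^2\le2\|V\|_2^2$ for all $V\in\calT$, and define $\calE'$ in the same way for $\pi_n'$. In an orthonormal basis of $\calT$, the form $\pi_nV^2$ is an average of independent rank-one matrices with mean $I$. By Proposition \ref{pr:tan} their norms are at most $Cm$. The matrix Chernoff inequality (Tropp, 2012) shows that each event fails with probability at most $2pe^{-cn/m}\le2N^{1-cL^2}$.

Condition on a second sample in $\calE'$. For each index $\omega$ there is $V_\omega\in\calT$ with $V(\omega)=\pi_n'(VV_\omega)$ for all $V\in\calT$. Proposition \ref{pr:tan} gives $\|V_\omega\|_2^2\le Cm$ and then $\|V_\omega\|_{\max}\le Cm$. By (\ref{eq:R}), $R(\omega)=(\pi-\pi_n)(TV_\omega)$. Bernstein's inequality now gives $\P\{|R(\omega)|>\alpha\}\le2e^{-cn/m}$. Thus
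$$
\calE_0=\calE\cap\calE'\cap\{\|R\|_{\max}\le\alpha\}
$$
has the required probability when $L$ is large. Since $\alpha\Lambda f=(\pi_n-\pi)(Tf)+\pi_n'(Rf)$, all of (\ref{eq:E0}) holds on $\calE_0$.

We turn to (\ref{eq:emp}). Write $\delta=\calG(\calF)+\sigma^2/b+bu/n$, and note that $\sigma\sqrt{u/n}\le\delta$. A failure probability of $Ce^{-u}$ is enough, as $u$ can be increased by a constant. Facts (a) and (b), applied to the classes $\{Tf/\alpha\}$ and $\{f^2/(2b)\}$, give
$$
\sup_f|(\pi_n-\pi)(Tf)|\le C\alpha\delta,\qquad\sup_f\nu f^2\le Cb\delta
$$
outside an event of probability $3e^{-u}$. It remains to bound $\pi_n'(Rf)$.

Let $\calY=\{(f(\omega_i'))_{i\le n}:f\in\calF\}$ and $\rho^2=\sup_f\pi_n'f^2$. Put $S=w(\calY)/b$, and let $S_i$ be the same quantity with coordinate $i$ omitted. Jensen's inequality and the triangle inequality give $0\le S-S_i\le1$. The sum over $i$ of $\sum_{j\ne i}\gamma_jy_j$ is $(n-1)\gamma^\top y$, so $\sum_iS_i\ge(n-1)S$. Thus (d) applies. Outside an event of probability $4e^{-u}$,
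\begin{equation}\label{eq:second}
w(\calY)/n\le2\delta,\qquad\rho\sqrt{u/n}\le C\sqrt{\delta bu/n}\le C\delta .
\end{equation}

Fix a second sample for which $\calE'$ and (\ref{eq:second}) hold. Let $\widehat f$ be the minimizer of $\pi_n'(f-V)^2$ over $V\in\calT$, and put $h_f=T\widehat f$. Then $\widehat f$ is a linear function of $(f(\omega_i'))_{i\le n}$, and $\|\widehat f\|_2^2\le2\pi_n'f^2$. By (\ref{eq:R}),
$$
\pi_n'(Rf)=\pi_n'(R\widehat f)=(\pi-\pi_n)h_f .
$$
The right side is an empirical process in the first sample, indexed by a class that is now fixed.

Let $\widetilde\omega_1,\ldots,\widetilde\omega_n$ be an independent copy of the first sample, with average $\widetilde\pi_n$ and event $\widetilde\calE$. For each fixed $f$, Chebyshev's inequality shows that $\widetilde\calE$ and $|(\widetilde\pi_n-\pi)h_f|\le3\alpha\rho/\sqrt n$ hold together with probability at least $1/2$. Consequently
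$$
\P\Big\{\calE,\ \sup_f|(\pi_n-\pi)h_f|>t+\frac{3\alpha\rho}{\sqrt n}\Big\}\le2\,\P\Big\{\calE^*,\ \sup_f|(\pi_n-\widetilde\pi_n)h_f|>t\Big\},
$$
where $\calE^*\supset\calE\cap\widetilde\calE$ is the event that $(\pi_n+\widetilde\pi_n)V^2\le4\|V\|_2^2$ on $\calT$. This event is unchanged when $\omega_i$ and $\widetilde\omega_i$ are exchanged. On the right side we may therefore replace $(\pi_n-\widetilde\pi_n)h_f$ by $n^{-1}\sum_i\varepsilon_i\{h_f(\omega_i)-h_f(\widetilde\omega_i)\}$. On $\calE^*$,
$$
\sum_i\{h_f(\omega_i)-h_f(\widetilde\omega_i)\}^2\le8n\alpha^2\|\widehat f\|_2^2\le16\alpha^2\sum_if(\omega_i')^2
$$
for every tensor $f$. So the vectors $(h_f(\omega_i)-h_f(\widetilde\omega_i))_{i\le n}$ form the image of $\calY$ under a linear map of norm at most $4\alpha$. By (b) and (c), the last probability is at most $e^{-u}$ for $t=C\alpha\{w(\calY)/n+\rho\sqrt{u/n}\}$. In view of (\ref{eq:second}), $\sup_f|\pi_n'(Rf)|\le C\alpha\delta$ on $\calE$, except with probability $2e^{-u}$. This proves (\ref{eq:emp}).

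\section{Proof of Lemma \ref{lm:quad}}
By fact (b) we may drop $\phi$ at the cost of a factor 2. Let $\lambda=1/(mL)$. Since $\lambda\|H_\omega\|\le1$ and $e^{t/2}\le1+t$ on $[0,1]$,
$$
\log\E e^{\pm\lambda\gamma_iH_{\omega_i}}=\log\pi e^{\lambda^2H^2/2}\preceq\lambda^2\pi H^2 .
$$
For a fixed symmetric matrix $M_0$ and independent random symmetric matrices $M_i$, repeated use of Corollary 3.3 of Tropp (2012) gives
$$
\E\tr\exp\Big(M_0+\sum_iM_i\Big)\le\tr\exp\Big(M_0+\sum_i\log\E e^{M_i}\Big).
$$
Hence the matrices $M_\pm=\pm\lambda\sum_i\gamma_iH_{\omega_i}-n\lambda^2\pi H^2$ satisfy $\E\tr e^{M_\pm}\le p$. Let $\tau$ be the maximum of zero and the eigenvalues of $M_+$ and $M_-$. Then $\E\tau\le\log(2p+1)\le C\ell$. For every $\theta$ in the definition of $\calF$,
$$
\Big|\frac1n\sum_i\gamma_i\theta^\top H_{\omega_i}\theta\Big|\le\lambda\,\pi|H\theta|^2+\frac{\tau|\theta|^2}{n\lambda}\le\frac{\sigma^2}{L}\Big(1+\frac\tau\ell\Big),
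$$
because $n=L^2m\ell$. Taking the supremum over $\theta$ and then the expectation proves the lemma.

\end{document}
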